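# Unit propagation versus its own auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailleux showed that a CNF encoding on which unit resolution detects inconsistent input assignments can be turned, at polynomial cost, into one on which it infers every implied *input* literal. We show that this fails if the implied *auxiliary* literals must be inferred too, even when only input variables are ever assigned. We give explicit formulae of size $N$ for which every such encoding has size $N^{\Omega(\log N/\log\log N)}$. The bound is unconditional and puts no restriction on the auxiliary variables. It holds although unit resolution already detects every inconsistency on the formulae themselves.

## 1. Introduction

### 1.1. Theoretical framework

A partial assignment is a consistent set of literals. Given a CNF formula $\Sigma$ and a partial assignment $I$, the formula $\Sigma|_I$ is $\Sigma$ with the literals of $I$ added as unit clauses. The size of a formula is its number of literal occurrences.

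An *encoding* of a Boolean constraint is a formula whose models, restricted to the variables of the constraint, are exactly the satisfying assignments of the constraint. These variables are the *inputs*, and the others are *auxiliary*. An encoding $\Sigma$ is

- `upi` if, for every partial assignment $I$ of the inputs, unit resolution produces the empty clause whenever $\Sigma|_I$ is unsatisfiable;
- `upac` if, for every such $I$, it produces the empty clause or infers all input literals implied by $\Sigma|_I$;
- *input-complete* if, for every such $I$, it produces the empty clause or infers all literals implied by $\Sigma|_I$, auxiliary or not.

When $I$ ranges over partial assignments of all the variables, the first property is called *unit refutation completeness* [7] and the third *propagation completeness* [5].

### 1.2. Motivation

Bailleux [3] obtains a `upac` encoding from a `upi` encoding by attaching to each input literal a formula that simulates unit resolution under that literal. The simulations bring new variables, whose implied values are not all inferred. Repeating the construction repairs these variables, but brings further ones.

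It is natural to ask whether some other construction ends this regress. Input completeness asks for exactly that, within the model of [3], where only inputs are assigned.

The usual lower bound method cannot decide the question. It shows that testing the consistency of input assignments needs large monotone circuits [4], and these circuits are small as soon as a small `upi` encoding exists.

### 1.3. Contribution

We construct unit refutation complete formulae of size $N$, without auxiliary variables, whose input-complete encodings all have size $N^{\Omega(\log N/\log\log N)}$.

Such a formula is a `upi` encoding of itself, so it has a polynomial `upac` encoding by [3]. Inferring implied auxiliary literals is therefore superpolynomially more expensive than inferring implied input literals. Since propagation complete encodings are input-complete, the same bound applies to them.

## 2. Technical results

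### 2.1. The formulae

Fix $M$. The set $V$ of *base variables* has one variable $v_{a,\{j,c\}}$ for each triple $0\le j<c<a\le M$. We call $a$ its *top*. We define clauses $C_1,\dots,C_M$ by letting this variable occur positively in $C_a$, and negatively in $C_c$ and (if $j\ge1$) in $C_j$.

Let $V_j$ be the set of variables of $C_j$, and let $V_J=\bigcup_{j\in J}V_j$. Each variable lies in at most three sets $V_j$. A *point* is a complete assignment of $V$, and a *solution* is a point satisfying every $C_j$. Each $C_j$ has at least $M-1$ literals, so for large $M$ at least half of the points are solutions.

The formula $\Phi_M$ uses $V$ and one variable $\langle x\vee x'\rangle$ for each unordered pair of base literals, possibly equal. For all base literals $x,x',h$ and all $j$, it contains:

1. the clauses expressing $\langle x\vee x'\rangle\leftrightarrow x\vee x'$, and the unit clause $\langle x\vee\neg x\rangle$;
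2. the clause $\langle x\vee h\rangle\wedge\langle\neg h\vee x'\rangle\to\langle x\vee x'\rangle$;
3. the clause $\bigl(\bigwedge_{x\in C_j}\langle\neg x\vee h\rangle\bigr)\to h$.

Its size is $O(M^9)$. Its models are the solutions, extended by the values they give to the binary clauses.

**Theorem 1.** *$\Phi_M$ is unit refutation complete.*

*Proof.* Let $I$ be closed under unit resolution without contradiction. Let $\Theta$ be the set of clauses $x\vee x'$ with $\langle x\vee x'\rangle\in I$. By group 1, every point satisfying $\Theta$ induces an extension of $I$. By groups 1 and 2, $\Theta$ is closed under resolution and under weakening of unit clauses, and it has no opposite unit clauses. So $\Theta$ is satisfiable and contains every binary clause it implies.

Suppose that no model of $\Theta$ is a solution. Let $a$ be the largest index such that some model violates $C_a$. If all models violate $C_a$, group 3 infers every base literal, a contradiction.

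Otherwise choose a model $z$ violating $C_a$ and a model $z'$ satisfying $C_a$, at minimum Hamming distance. Then $z'$ violates some $C_j$ with $j<a$. Put $h=v_{a,\{0,j\}}$, which is 0 in $z$ and 1 in $z'$.

Let $z''$ be any model satisfying $C_a$. It violates some $C_c$ with $c<a$. The coordinatewise majority of $z,z',z''$ satisfies the binary clauses $\Theta$ and lies between $z$ and $z'$. By minimality it equals $z$ or $z'$. It differs from $z$ on $v_{a,\{j,c\}}$ (on $h$ if $c=j$), so it equals $z'$. Hence $h=1$ in $z''$.

Thus $\Theta$ implies $\neg x\vee h$ for every $x\in C_a$, and group 3 gives $h\in I$. This contradicts the value of $h$ in $z$. □

**Theorem 2.** *Every input-complete encoding of the constraint defined by $\Phi_M$ has size $M^{\Omega(\log M/\log\log M)}$.*

The proof occupies the rest of this section. Let $M$ be large and $L=\lceil\log_2M\rceil$. Let $\Sigma$ be an input-complete encoding, and let $s$ be its size plus the number of inputs. We may assume $s\le2^{L^2}$. For a literal $e$, let $B(e)$ be the set of points that extend to a model of $\Sigma$ in which $e$ is true.

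The idea is as follows. Suppose that $B(b)$ misses certain subcubes. By assigning inputs, we make each literal of a fresh clause $C_j$ imply one of these subcubes. Unit resolution must then refute $b$. On the way it refutes a literal that misses slightly modified versions of all these subcubes, and a new one as well. We repeat this for $R$ rounds, with $T$ choices per round, and show that few of the $T^R$ runs can end at the same literal.

### 2.2. Four tools

Put $k=L^3$ and $d=L^{37}$. A random set $\sigma$ is *$\kappa$-spread* if $\Pr[\sigma\supseteq\tau]\le\kappa^{-|\tau|}$ for every set $\tau$. A distribution $\mu$ is *$D$-flat* over a product measure $\pi$ if $\mu\le2^D\pi$ and, on every set of at most $D^3$ coordinates, the marginal of $\mu$ is at most twice that of $\pi$.

We use Janson's inequality [12]. Let $Y$ be a nonnegative combination of indicators that nonempty sets lie in a random set with independent elements. Then $\Pr[Y=0]\le\exp(-(\mathbb EY)^2/\Delta)$, where $\Delta$ is the contribution of the intersecting pairs to $\mathbb EY^2$. (Weights are obtained by repeating sets.)

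**Lemma 1.** *Let $\pi$ be a product measure on sets $W$, with inclusion probabilities at least $p$. Put $r=p/L^6$ and $\kappa=100k/r^2$. Let $\nu$ be a $\kappa$-spread distribution on sets of size at most $k$, and call $W$ bad if it contains no set of the support of $\nu$. Then:*

*(a) $\pi(\mathrm{bad})\le2^{-L^6}$;*

*(b) if $\mu$ is $D$-flat over $\pi$ with $D\ge L^7$, then $\mu(\mathrm{bad})\le3\cdot2^{-L^6}$.*

*Proof.* For independent $\sigma,\sigma'\sim\nu$, summing over the subsets of $\sigma$ gives
$$\mathbb E\,r^{-2|\sigma\cap\sigma'|}\le\bigl(1+1/(100k)\bigr)^k<1.02.$$
For (a), let $H$ be the whole ground set. For (b), let $H$ consist of the elements that lie in $\sigma$ with probability at least $k/D^3$, so that $|H|\le D^3$.

Under $\pi$, the set $W$ contains $L^6$ independent layers of density $r$. For one layer $W'$, give $\sigma$ the weight
$$\omega(\sigma)=\nu(\sigma)\,r^{-|\sigma\cap H|}\,\mathbf 1[\sigma\cap H\subseteq W'].$$
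The total weight has mean 1 and variance below $0.02$. So it is at least $1/2$ with probability at least $0.9$, which proves (a).

For (b), let $\Delta$ be the sum of $\omega(\sigma)\omega(\sigma')r^{-|(\sigma\cap\sigma')\setminus H|}$ over the pairs that meet outside $H$. By Cauchy–Schwarz, $\mathbb E\Delta\le(1.02\,k^2/D^3)^{1/2}$. Hence, with probability at least $1/2$, the total weight is at least $1/2$ and $\Delta\le5kD^{-3/2}$.

If this happens in some layer, Janson's inequality outside $H$ shows that $W$ is bad with probability at most $2^{-2D}$, given $W\cap H$. (If a set of positive weight lies inside $H$, this probability is 0.) So that bound fails only for values of $W\cap H$ of total $\pi$-measure at most $2^{-L^6}$. Flatness gives $\mu(\mathrm{bad})\le2\cdot2^{-L^6}+2^D2^{-2D}$. □

A set $E$ of points has *radius at most $\rho$ on $U\subseteq V$* if, for every point $y$, some point of $E$ differs from $y$ on at most $\rho$ variables of $U$.

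**Lemma 2.** *Let $E$ be the intersection of some $B(e)$ with a subcube, and let $U\subseteq V$.*

*(a) Suppose a random partial assignment of $U$ treats the variables independently, gives each value probability at least $p$, and extends to a point of $E$ with probability at least $2^{-L^4}$. Then $E$ has radius at most $dp^{-4}$ on $U$.*

*(b) Suppose some distribution on $E$, projected to $U$, is $D$-flat with $D\ge L^7$ over a product measure giving each value probability at least $1/3$. Then $E$ has radius at most $d$ on $U$.*

*Proof.* Take $\kappa$ as in Lemma 1, with $p=1/3$ in case (b). Fix a point $y$, and write $y_u$ for its literal on $u$.

Given a graph on $U$, assign the literals of the subcube, and assign $\langle y_u\vee y_v\rangle$ for each edge $uv$. By input completeness, unit resolution yields $\neg e$ or the empty clause exactly when no point of $E$ satisfies these binary clauses. Unrolling its stages gives a monotone circuit in the edges for this property, of size $s^{O(1)}=2^{O(L^2)}$.

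Both hypotheses provide a random point of $E$. Let $W\subseteq U$ be the set where it agrees with $y$. The circuit rejects the graph $G_W$ of all edges meeting $W$. By Lemma 1, for each $\kappa$-spread distribution on sets of size at most $k$, the set $W$ is bad with probability at most $2^{-L^5}$.

A *term* is a partition of at most $k$ vertices into classes of size at least two. A graph satisfies it if the classes are cliques. We approximate each gate by a disjunction of terms with at most $k/2$ vertices. At an OR gate we take the union of the two disjunctions. At an AND gate we take the pairwise joins of the partitions. Then we simplify as follows.

Number the classes, so that a term is a set of pairs (vertex, class number). Suppose more than $(k\kappa)^m$ terms have $m$ vertices. Take a maximal set $\tau$ contained in more than $(k\kappa)^{m-|\tau|}$ of them. By maximality, the remaining vertices of a uniformly chosen such term form a nonempty $\kappa$-spread set. Replace these terms by $\tau$, with its singleton classes deleted. Repeat while possible, then discard the terms with more than $k/2$ vertices.

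A replacement can newly accept $G_W$ only if $W$ is bad. There are $2^{O(L^4)}$ replacements in all. So the output approximator rejects some $G_W$, and it does not contain the empty term.

Now colour $U$ uniformly with $Q=\lceil(4k\kappa)^2\rceil$ colours, and join the vertices of equal colour. A term with $m$ vertices is satisfied with probability at most $Q^{-m/2}$. After the replacements, the terms with $m$ vertices at one gate therefore have total probability at most $4^{-m}$. On these graphs, only discarding can lose an acceptance. So the circuit accepts with probability at most
$$\sum_{m\ge2}4^{-m}+2^{O(L^2)}4^{-k/2}<1.$$
A rejected colouring gives a point of $E$ that differs from $y$ at most once per colour. Finally, $Q$ is at most the stated radius. □

We use the following consequence of the theorem of Park and Pham [15]. Let $\sigma$ be a $\kappa$-spread subset of an $n$-element set. Then a random set of density $O(\log n)/\kappa$ contains a member of the support of $\sigma$ with probability at least $1/2$.

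**Lemma 3.** *Let $Z\subseteq U\subseteq V$ contain each $v$ independently with probability at most $q(v)$, where $1/M\le q(v)\le L^{-6}$. Let $Z^*\subseteq U$ contain each $v$ independently with probability $L^6q(v)$. Given an increasing family $\mathcal F$, call $\tau$ sufficient if $\Pr[\tau\cup Z^*\in\mathcal F]\ge1-2^{-L^4}$. The probability that $Z\in\mathcal F$ but has no sufficient subset of size at most $D$ is less than $2^{-D}$.*

*Proof.* Suppose not, and condition on this event. Take a maximal $\tau$ with $\Pr[\tau\subseteq Z]\ge\prod_{v\in\tau}2q(v)$. Then $|\tau|\le D$.

Replace each $v$ by $\lceil Mq(v)\rceil$ clones, and each element of $Z\setminus\tau$ by a random clone. Given $\tau\subseteq Z$, the resulting set is $(M/2)$-spread by maximality. Apply the Park–Pham theorem and project back. A random set with probabilities $O(Lq(v))$ then completes $\tau$ to a member of $\mathcal F$ with probability at least $1/2$. Taking $L^4$ independent such sets shows that $\tau$ is sufficient, a contradiction. □

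**Lemma 4.** *Put the elements of a finite set independently into classes $O_1,\dots,O_K$, with arbitrary probabilities. For nonnegative functions $f_u$,*
$$\mathbb E\prod_uf_u(O_u)\le\prod_u\bigl(\mathbb Ef_u(O_u)^2\bigr)^{1/2}.$$

*Proof.* By integrating over one element at a time, it suffices to treat a single element, with class probabilities $\pi_u$. After scaling, the claim is
$$\Bigl(\sum_u\pi_ux_u\Bigr)^2\le\prod_u\bigl(1+\pi_u(x_u^2-1)\bigr).$$
Merge classes 1 and 2, replacing $x_1,x_2$ by their weighted mean. The left side is unchanged. The product of their two factors decreases by
$$\frac{\pi_1\pi_2}{\pi_1+\pi_2}(x_1-x_2)^2+\pi_1\pi_2(x_1^2-1)(x_2^2-1)\ \ge\ \pi_1\pi_2(x_1x_2-1)^2\ \ge\ 0.$$
With one class there is equality. □

### 2.3. A random experiment

**Parameters.** Put
$$T=\lfloor M^{1/300}\rfloor,\quad R=\Bigl\lfloor\frac{L}{2000\log_2L}\Bigr\rfloor,\quad K=L^{10},\quad\eta=L^{-500},\quad q^*=L^{-250}.$$
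For $0\le a\le12$, define the *levels* $\lambda_a(1)=\eta L^{17(a+1)}$ and $\lambda_a(0)=\eta^{40-3a}$. Put $\theta_0=\eta^2/2$ and $\theta_1=1/(2K)$. For $\beta\in\{0,1\}$ and $a<12$,
$$\theta_\beta\lambda_{a+1}(\beta)\ge2L^6\lambda_a(\beta),\qquad\theta_\beta q^*\ge2L^6\lambda_{12}(\beta).\tag{1}$$
Take consecutive intervals $\Lambda_1<\dots<\Lambda_R$ of $\lfloor M/R\rfloor$ clause indices. Let $r_l(v)\le3$ be the number of $j\in\Lambda_1\cup\dots\cup\Lambda_l$ with $v\in V_j$. If $v\in V_{\Lambda_l}$, then $r_l(v)>r_{l-1}(v)$.

**Conditions.** A *condition* $(w,F,Z)$ consists of a point $w$, a set $F$ of *hard* variables and a set $Z$ of *marked* variables. It stands for the subcube of points agreeing with $w$ on $F\cup Z$. The other variables are *free*. Marking $v$ *at level $a$* means marking it independently with probability $\lambda_a(w_v)$.

**Sites and states.** A *site* of round $l$ is a sequence $J$ of $T$ indices from $\Lambda_l$. Its variables are $V_J$, and its first index $j$ is its *leader*. An *alive set* $A$ contains each index independently with probability $1/K$. Given $A$, a *state* of the site is drawn independently over its variables as follows.

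1. Choose the set $O\subseteq V_j$ of *open* variables. A variable with top $j$ is open with probability $1/K$. A variable with top $a\ne j$ is open with probability $1-(K-1)\eta$ if $a\in A$, and $\eta$ otherwise.
2. Each variable of $V_j\setminus O$ gets the value that falsifies its literal in $C_j$. All other variables of the site get uniform values.
3. The variables of $V_j\setminus O$ are hard, except those with top in $A\setminus\{j\}$. These get a *basic* mark instead.
4. Every variable $v$ of the site is marked at the levels $4r_l(v)-2$, $4r_l(v)-1$ and $4r_l(v)$. These marks are called *basic*, *extra* and *test* marks, respectively.

*Imposing* a state on a condition overwrites the value, hardness and marks of every variable of the site that is not already hard. Three properties follow from the definition.

- **(S1)** A state does not depend on whether its leader belongs to $A$.
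- **(S2)** If $j'>j$ and $j'\in A$, every hard variable of the state that lies in $V_{j'}$ falsifies its literal in $C_{j'}$.
- **(S3)** Impose independent states of sites with distinct leaders on a variable that is not hard. Its final value is $\beta$ with probability at least $\theta_\beta$, whatever the alive sets.

For (S3), at most two leaders can force the value 1, and at most one can force 0.

**The experiment.** Draw a uniform point $w^0$. In round $l=1,\dots,R$, the *pool* $\Pi_l$ consists of the indices of $\Lambda_l$ lying in all alive sets of earlier rounds. Draw independently:

- $T$ sites, with indices independent and uniform in $\Pi_l$;
- $T+1$ *chunks*, each containing every base variable independently with probability $T^{-2}$;
- alive sets $A_{l,1},A_{l,2}$ and, for each site, states $S^1,S^2$ with these respective alive sets;
- a *helper*, made of $T^{50}$ uniform indices from $\Pi_l$ and a uniform number $\xi_{l,v}\in[0,1]$ for each $v\in V$.

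A site is *admissible* if its leader lies in $A_{l,1}\cap A_{l,2}$. Draw also a *final helper*, made of $T^{50}$ uniform indices from each pool and uniform numbers $\xi_{0,v}$. Let $\mathbf P$ denote the resulting measure.

We call probabilities $2^{-\Omega(L^4)}$ *negligible*. Since $K^{2R}\le2^{L/100}$, all pools have size at least $M^{0.98}$ except with negligible probability. Given such pools, all drawn indices are distinct except with probability $M^{-1/2}$.

**Paths.** A *path* $(t_1,\dots,t_R)\in[T]^R$ uses site $t_l$ in round $l$. Along it we define literals $b_l$, conditions $G_l$, sets $X_l\subseteq V$, and conditions $N_{i,l}$ for $1\le i\le l$, called *nogoods*. We start with $b_0=\langle x\vee\neg x\rangle$ for some $x$, with $G_0=(w^0,\emptyset,\emptyset)$ and with $X_{-1}=\emptyset$.

In round $l$, put $t=t_l$. Let $G^{(m)}$ be $G_{l-1}$ with the variables of the first $m$ chunks marked, except those in $X_{l-1}$. For a state $S$ of the site, make the following definitions.

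- $\mathrm{Test}(S)$ is $G^{(t)}$ with $S$ imposed. A literal $e$ *accepts* $S$ if $B(e)$ meets $\mathrm{Test}(S)$, and *rejects* $S$ otherwise.
- For $i<l$, obtain $N_{i,l}(S)$ from $N_{i,l-1}$ in two steps. First mark the variables of the helper at level $4r_l(v)-3$, using the numbers $\xi_{l,v}$. Then impose $S$ with its basic marks only.
- $S$ is *faithful* to a set $E$ of points if
$$\sum_{i<l}\Pr_{\rm helpers}\bigl[B(b_{l-1})\text{ misses }N_{i,l-1}\text{ and }E\text{ meets }N_{i,l}(S)\bigr]\le L^{-2}.$$

The round *succeeds* if the site is admissible and there is a literal $e$ that accepts $S^1$, rejects $S^2$, and has $S^1$ faithful to $B(e)$. In that case:

- $b_l$ is the first such literal;
- $G_l$ is $G^{(t-1)}$ with $S^1$ imposed, without its test marks;
- $N_{l,l}=\mathrm{Test}(S^2)$, and $N_{i,l}=N_{i,l}(S^1)$ for $i<l$.

For $l\ge0$, let $X_l$ be the first set, obtained by adding at most $T^{40}$ variables to $X_{l-1}$, such that
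$$B(b_l)\cap G_l\text{ has radius at most }d\text{ on the free variables outside }X_l.\tag{2}$$
If there is none, put $X_l=X_{l-1}$.

The objects $b_l,G_l,X_l$ depend neither on the helpers actually drawn nor on the sites off the path.

We shall take union bounds over *labels*. A label consists of one literal and the sets $X_l$, so there are at most $2^{T^{41}}$ of them. Fix a label, the drawn indices and the alive sets. Then each of the above conditions has independent coordinates. Given $(w,F)$, a variable $v\notin F$ is marked with probability at most
$$q(v)=2\lambda_a(w_v),\tag{3}$$
where $a$ is the largest level applied to $v$ in building that condition, or 0 if there is none.

**The measure of a path.** Fix a path. Let $\mathbf Q$ be the measure obtained by running its rounds in order, as follows. Draw the chunks and the site of the round. If the conditional probability of success is at least $1/(6K^2)$, draw the two alive sets and the two states conditionally on success. Otherwise *stop*. Everything else is then drawn as under $\mathbf P$. Thus
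$$\mathbf Q\le(6K^2)^R\,\mathbf P\le2^L\,\mathbf P,\tag{4}$$
and negligible events remain negligible.

### 2.4. Changing a condition on random sites

Call $e$ *dense* in $G$ if $B(e)$ occupies at least a fraction $2^{-T^{41}}$ of $G$.

**Lemma 5.** *Property (2) holds for $l=0$. Except with negligible probability, the following hold in every round. If $B(b_{l-1})$ meets $G^{(t+1)}$, then $b_{l-1}$ is dense in $G^{(t)}$. If the round succeeds, then $b_l$ is dense in $G_l$ and (2) holds.*

*Proof.* Fix the sequence of literals; there are $2^{O(L^3)}$ choices. The sets $X_l$ are then functions of the subcubes $G_0,G_1,\dots$ Condition on the indices, the alive sets, and the subcubes up to the one under consideration. The values of its free variables are independent, and each value has probability at least $1/3$.

So the passage from $G^{(t)}$ to $G^{(t+1)}$, or from $G_l$ to $\mathrm{Test}(S^1)$, gives each free variable outside $X_{l-1}$ each value with probability at least $T^{-2}/3$. By Lemma 2(a), either $B(e)$ survives this passage with probability below $2^{-L^4}$, or its intersection with the larger subcube has radius at most $T^9$ on those variables. The union bound disposes of the first case.

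In the second case the projection to those variables has density at least $2^{-D}$, where $D=T^{10}$. As $|X_{l-1}|\le RT^{40}$, the density claims follow.

For (2), take the uniform distribution on this projection. Choose a maximal set $X$ on which some pattern has probability at least $2^{-|X|+|X|/D^3}$. Then $|X|\le D^4$. Conditioning on the pattern leaves a $D$-flat distribution on the other variables, so Lemma 2(b) applies. The same argument works for $l=0$, where the density is at least $1/2$. □

In the next two lemmas, *fresh* objects are those drawn independently of the construction so far, given its alive sets. Probabilities refer to $\mathbf Q$.

**Lemma 6.** *Let $(e,G)$ be $(b_{l-1},G^{(t)})$ or $(b_R,G_R)$, with $G=(w,F,Z)$. Let $y$ be a point agreeing with $w$ on $F$, determined by $(w,F)$, the indices, the alive sets and fresh objects. Let $Y$ be a further independent random set, with inclusion probabilities at most $Lq^*$.*

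*There is a random set $X'$ of at most $T^{169}$ variables, independent of the fresh objects, with the following property. Except with probability $L^{-200}$, if $e$ is dense in $G$, then some $z\in B(e)$*

- *agrees with $w$ on $F\cup(Z\cap X')$, and*
- *differs from $y$ outside $X'$ on at most $d$ variables, none of which lies in $Z\cup Y$.*

We call these variables the *exceptions*.

*Proof.* Put $D=T^{42}$. Condition on $(w,F)$, on the indices used in $G$, and on the alive sets. For each label, let $\pi$ be the product measure on pairs $(Z,z)$ outside $F$ in which $Z$ has its product law and $z$ is uniform in the resulting subcube.

On the event that this label occurs and $e$ is dense, draw $z$ uniformly from $B(e)\cap G$. By (4), the resulting measure on pairs is at most $2^D\pi$. Here conditional masses are taken relative to the $\mathbf P$-law of the conditioning data.

Split this measure into parts. While the remaining mass is at least $2^{-D}$, normalize it. Choose a maximal set $X'$ with a pattern whose probability is at least $2^{|X'|/(2D)^3}$ times its $\pi$-probability. Remove the outcomes with this pattern, as one part. Then $|X'|\le(2D)^4$, and the normalized part is $2D$-flat over $\pi$ outside $X'$. The mass left over, summed over the labels, is negligible.

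In each part, Lemma 2(b) gives for every $y$ a point of $B(e)$ with the prescribed values on $F\cup X'$ and at most $d$ exceptions. Choose it as a function of the part and of $y$. By flatness and (3), each exception is marked with probability at most $4\lambda_{12}(1)$. It lies in $Y$ with probability at most $Lq^*$. A union bound finishes the proof. □

**Lemma 7.** *Let $N_{i,l}=(w,F,Z)$. From each of some pools, draw at most $T^2$ fresh indices, together forming $J$, and $T^{50}$ fresh indices, together forming $H$. Let $Z^*$ contain each $v\in V_{J\cup H}\setminus F$ independently with probability $L^6q(v)$, with $q$ as in (3).*

*Except with probability $T^{-4}$, if $B(b_l)$ misses $N_{i,l}$, then*
$$\Pr_{Z^*}\bigl[B(b_l)\text{ misses }(w,F,(Z\setminus V_J)\cup Z^*)\bigr]\ge1-2^{-L^4}.\tag{5}$$

*Proof.* For each label, condition on $(w,F)$ and on the marks outside $V_{J\cup H}$. Apply Lemma 3, with $D=T^{42}$, to the increasing property that the subcube is missed. Except with negligible probability, $Z$ has a sufficient subset $\tau$ of size at most $D$.

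The set $\tau$ depends on $J\cup H$, but not on which of these indices form $J$. It meets $V_j$ for at most $3D$ indices $j$. So it meets $V_J$ with probability at most $3DT^2/T^{50}$, when the indices are distinct. If it does not, (5) holds. □

### 2.5. One round

**Lemma 8.** *Under $\mathbf Q$, the process stops in round $l$ with probability at most $L^{-2}$.*

*Proof.* Write $b=b_{l-1}$, and let $j$ be the leader of the site. Let $S$ be a random state of the site, with a fresh alive set $A$.

*Step 1: $b$ almost always accepts $S$.* Apply (2) to the point $w$ of $G_{l-1}$. The chunks avoid the at most $d$ resulting differences, except with probability $O(d/T)$. In that case $B(b)$ meets $G^{(t+1)}$, so $b$ is dense in $G^{(t)}=(w,F,Z)$ by Lemma 5.

For every index of the site, draw hard variables independently as if it were the leader, all with the alive set $A$. By (S2), the hard values belonging to indices in $A$ are compatible with each other and with $F$. Let $y$ take these values. Let it be uniform on the other variables of the site outside $F$, and equal to $w$ elsewhere.

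Apply Lemma 6, with $Y$ of density $q^*$. The set $X'$ avoids the site except with probability $M^{-1/5}$. The $T$ indices are exchangeable, so $V_j$ contains an exception with probability at most $3d/T$. Outside these failures, if $j\in A$, the point $z$

- satisfies $G^{(t)}$ on $F$ and off the site,
- has the hard values of $S$, and
- agrees with $y$ on the variables of the site in $Y$.

Condition on the past, the site, $A$ and the hard variables of $S$. By (S3), each remaining variable of the site independently satisfies $v\in Y$ and $y_v=\beta$ with probability at least $\theta_\beta q^*$. By (1), this exceeds the probability that $S$ marks it with value $\beta$. We may therefore couple $S$ so that its marked literals are among those of $y$ on $Y$. Then $z\in\mathrm{Test}(S)$.

By (S1), dropping the requirement $j\in A$ multiplies the failure probability by $K$. So $b$ rejects $S$ with probability at most $L^{-180}$.

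*Step 2: the nogoods almost always survive.* Apply Lemma 7 to $N_{i,l-1}$, with $J$ the site and $H$ the helper. On $V_{J\cup H}$ we have $q(v)\le2\lambda_{4r_l(v)-4}(w_v)$.

By (1) and (S3), given $A$, the condition $N_{i,l}(S)$ fixes each of these variables to its old value independently, with probability at least $L^6q(v)$. It also keeps all old marks off the site. So the probability that $B(b)$ misses $N_{i,l-1}$ but meets $N_{i,l}(S)$ is at most $2T^{-4}$.

Now condition on the past, the chunks and the site. By Markov's inequality, except with probability $L^{-2}$, all the conditional failure probabilities in Steps 1 and 2 are at most $L^{-100}$. Fix such an outcome. We show that the process does not stop.

*Step 3: an input assignment that refutes $b$.* Give every index an independent uniform *owner* in $[K]$. Let $A_u$ be the set of indices owned by $u$. Partition $V_j$ into $O_1,\dots,O_K$ as follows.

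- A variable with top $j$ joins a uniform class.
- Any other variable joins each class other than the owner of its top with probability $\eta$, and joins the owner's class otherwise.

Each pair $(A_u,O_u)$ is distributed as in a random state. Independently for each $u$, complete it to a state $S_u$, and draw a uniform $i_u<l$ and new helpers. Put $N^u=N_{i_u,l}(S_u)$. Call $u$ *valid* if $B(b)$ misses $N^u$. If $l=1$, no $u$ is valid.

Define an assignment $I$ of the inputs. Let $x\in C_j$ have its variable in $O_u$. If $u$ is valid, put $\langle\neg x\vee x'\rangle$ in $I$ for every literal $x'$ fixed by $N^u$. Otherwise put $\langle\neg x\vee\neg x\rangle$ in $I$.

A solution satisfying these binary clauses has a true literal in $C_j$, so it lies in a valid $N^u$. Hence $\Sigma|_I$ implies $\neg b$. Conversely, by (S2), $N^u$ falsifies all literals of $C_j$ outside $O_u$. So every point of a valid $N^u$ satisfies all these binary clauses.

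A *block* is a clause of $\Sigma$, or such a clause with one literal removed. There are at most $2s$ blocks. For a block $\gamma$, put $B(\gamma)=\bigcup_{e\in\gamma}B(e)$. Let $\varepsilon_\gamma$ be the probability that a given $u$ is valid and $N^u$ meets $B(\gamma)$.

Apply Lemma 4 first to the partition $(O_u)$, given the owners, and then to the partition $(A_u)$. It shows that no $u$ has this property with probability at most $(1-\varepsilon_\gamma)^{K/2}$. Since $2s\,e^{-L^3/2}<1$, we can fix $I$ so that, for every block with $\varepsilon_\gamma>L^{-7}$, the set $B(\gamma)$ meets a valid $N^u$.

Call $e$ *refuted* if unit resolution on $\Sigma|_I$ infers $\neg e$. If all literals of $\gamma$ are refuted, then $B(\gamma)$ meets no valid $N^u$, so $\varepsilon_\gamma\le L^{-7}$. With Step 2, the sum defining faithfulness to $B(\gamma)$ then has mean at most $R(L^{-7}+L^{-100})\le L^{-5}$. So a random state is unfaithful to $B(\gamma)$ with probability at most $L^{-3}$.

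*Step 4: the new literal.* Draw $m=L^3$ independent random states. With probability at least $0.9$, all of the following hold:

- $b$ accepts all of them;
- for each block $\gamma$ of refuted literals, at most $m/10$ of them are unfaithful to $B(\gamma)$;
- each variable of $V_j$ is open in at most $m/2$ of them.

The last two follow from binomial tail bounds and a union bound. By the last, the negation of a member of $I$ accepts at most $m/2$ of the states, since it forces a literal of $C_j$ to be true.

Start from $I$ and run unit resolution until it refutes $b$ or falsifies a clause. One of these happens, by input completeness. If some refuted literal accepts more than $m/2$ states, take the first one, and let $\gamma$ be the block that caused its refutation. Otherwise let $\gamma$ be the falsified clause, so that $B(\gamma)\supseteq B(b)$.

In both cases the literals of $\gamma$ are refuted, each accepts at most $m/2$ states, and together they accept more than $m/2$.

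So at least $0.4m$ states are faithful to $B(\gamma)$ and accepted by a literal of $\gamma$. That literal rejects at least $m/2$ other states. Hence at least $m^2/5$ ordered pairs of states meet the requirement on $(S^1,S^2)$. By exchangeability, a given pair does so with probability at least $0.9/5>1/6$. By (S1), admissibility is an independent event of probability $K^{-2}$. □

### 2.6. Counting the paths

Fix a path and a round $i$. Define a point $y^{(i)}$ by starting from $G_0$ and imposing the following states, round by round and in a fixed order within each round:

- before round $i$, the states $S^1$ of the sites of the path;
- in round $i$, the state $S^1$ of its own site and the states $S^2$ of all other admissible sites;
- after round $i$, the states $S^1$ of all admissible sites.

If the sites of the path are admissible, (S2) shows that the hard values never conflict.

Let $Y$ be the set of variables $v$ with $\xi_{l,v}\le q^*$ for some $0\le l\le R$. It contains all helper marks. Call the path *good* if all its rounds succeed, all drawn indices are distinct, and the following hold for every $i$.

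- **(G1)** The nogood $N_{i,R}$ satisfies (5), where $J$ consists of the indices of all sites off the path and $H$ is the final helper.
- **(G2)** There is a point $z\in B(b_R)$ as in Lemma 6, for $G_R$, $y^{(i)}$ and $Y$, with $X'$ avoiding all helpers and all sites off the path.

The set $B(b_i)$ misses $N_{i,i}$. By faithfulness, $B(b_R)$ therefore misses every $N_{i,R}$, except with probability $RL^{-2}$ over the helpers. Together with Lemmas 5–8, this shows that the path is good with $\mathbf Q$-probability at least $1/2$. By (4), the expected number of good paths under $\mathbf P$ is at least
$$\tfrac12\,T^R(6K^2)^{-R}.\tag{6}$$

**Lemma 9.** *Except with negligible probability, the following holds. Let $\mathbf t,\mathbf t'$ be good paths with the same final literal $e$, first differing in round $i$, with $t'_i<t_i$. Then the point $z$ given by (G2) for $\mathbf t$ and $i$ has an exception in a site of $\mathbf t'$ that is not on $\mathbf t$.*

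*Proof.* Let $y=y^{(i)}$ and $G_R$ belong to $\mathbf t$. Let $(w',F',Z')$ be the nogood $N_{i,R}$ of $\mathbf t'$, with its $J$, $H$ and $q$ as in (G1).

Define $Z^*$ as the set of $v\in V_{J\cup H}\setminus F'$ such that $y_v=w'_v$ and

- (α) $\xi_{0,v}\le q^*$, if $v$ belongs to a helper or to a site off $\mathbf t$;
- (β) $v$ is hard or has an extra mark in $G_R$, otherwise.

We first show that (5) applies to this set. Fix the sequence of literals of $\mathbf t'$. Condition on all indices and alive sets, and on the random objects used to build its nogood. These objects do not include the extra marks of rounds after $i$. The events $v\in Z^*$ are then independent.

Put $\beta=w'_v$. In case (α), the event has probability at least $\theta_\beta q^*$, by the argument for (S3).

In case (β), $v$ lies in a site of $\mathbf t$ that is not on $\mathbf t'$. Let $l\ge i$ be the last round in which a site of $\mathbf t$ contains $v$. The event has probability at least $\theta_\beta\lambda_{4r_l(v)-1}(\beta)$. If this last site is shared with $\mathbf t'$, then $l>i$, and the nogood uses only its basic marks. Otherwise the nogood uses only levels from earlier rounds at $v$. Either way, $q(v)\le2\lambda_{4r_l(v)-2}(\beta)$.

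By (1), the probability is at least $L^6q(v)$ in both cases. Take a union bound over the $2^{O(L^3)}$ pairs of paths and sequences of literals. Then (5) shows that, except with negligible probability,
$$B(e)\text{ misses }(w',F',(Z'\setminus V_J)\cup Z^*).\tag{7}$$

Suppose that $z$ has no exception in the unshared sites of $\mathbf t'$. Then $z=y$ on these sites. We check that $z$ lies in the subcube of (7).

*On $F'$.* A variable made hard by a shared site is hard in $G_R$ with the same value. Any other variable of $F'$ lies in an unshared site of $\mathbf t'$, and $y$ has its hard value.

*On $Z'\setminus V_J$.* Only sites of $\mathbf t'$ contain such a variable $v$, so $y_v=w'_v$. If $v$ lies in an unshared site, then $z_v=y_v$. If its mark comes from a helper, then $v\in Y\setminus X'$, and again $z_v=y_v$. Otherwise its mark comes from a chunk or from a shared site. Since $t'_i<t_i$, the condition $G_R$ has the same mark and value, so $z_v=w'_v$.

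*On $Z^*$.* In case (α), $v\in Y\setminus X'$. In case (β), $G_R$ fixes $v$ to $y_v$. In both cases $z_v=y_v=w'_v$.

Since $z\in B(e)$, this contradicts (7). □

*Proof of Theorem 2.* By (6), some outcome satisfies Lemma 9 and has at least $\frac14T^R(6K^2)^{-R}$ good paths. Regard a path as its set of $R$ sites.

Suppose that more than $R!\,(3d+1)^R$ good paths have the same final literal. By the sunflower lemma [8], some $3d+2$ of them have all their pairwise intersections equal. Let $i$ be the first round in which they differ, and let $\mathbf t$ be the one with the largest $t_i$.

Its point $z$ has at most $d$ exceptions, which lie in at most $3d$ sites. The other $3d+1$ paths have pairwise disjoint sets of unshared sites. So one of them contradicts Lemma 9.

There are at most $2s$ literals, hence
$$2s\cdot R!\,(3d+1)^R\ \ge\ \tfrac14\,T^R(6K^2)^{-R}.$$
Thus $s\ge\frac18(T/L^{59})^R=M^{\Omega(\log M/\log\log M)}$. The number of inputs is polynomial in $M$, so the same bound holds for the size of $\Sigma$. □

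## 3. Related works

The first line of work concerns inference on input literals. Bessiere, Katsirelos, Narodytska and Walsh [4] relate it to monotone circuits. The unrolling of unit resolution used in Lemma 2 comes from [3, 4]. Gwynne and Kullmann [10] point out that arc consistency does not cover auxiliary literals forced by input assignments. Theorem 2 shows that adding this requirement changes the class of constraints with polynomial encodings.

The second line treats all variables alike. The closest published result is due to Kučera and Savický [13]. They separate unit refutation complete from propagation complete formulae exponentially when auxiliary variables are forbidden. Their example has a linear propagation complete encoding once such variables are allowed. Our bound is smaller, but it allows arbitrary auxiliary variables and assumes completeness only under input assignments. On the positive side, smooth DNNFs have polynomial propagation complete encodings [14].

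The third line supplies our tools.

- Lemma 2 uses the approximation method of Razborov [16] and of Alon and Boppana [1].
- Spread families come from [2], and robust sunflowers are used in monotone lower bounds in [6].
- The splitting in Lemmas 5 and 6 is the density-restoring partition of Göös, Pitassi and Watson [9].
- Lemma 4 is of the same type as an inequality of Carlen, Lieb and Loss [17].
- The use of pairwise clashing clauses was suggested by the sink function of [18].

## 4. Concluding remarks and perspectives

Unit contradiction can be converted into unit propagation at polynomial cost for any set of variables given in advance. The conversion cannot be extended, at polynomial cost, to cover the variables that it introduces.

Two questions are not settled here. The first is whether the gap for unit refutation complete formulae can be exponential. Our pools shrink in every round, which limits the argument to $O(\log M/\log\log M)$ rounds. The second is the conjecture of Gwynne and Kullmann [11] that the hierarchies defined by nested failed literal tests remain strict with auxiliary variables. Our argument concerns plain unit resolution only.
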